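# Oracle Thompson Sampling Is Not a Skyline: Nearly Linear Worst-Case Gaps in Meta-Learned Gaussian Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Thompson sampling (MTSS) learns a parameter $\gamma$ shared by many items. It is usually judged against oracle-TS, the same algorithm with $\gamma$ revealed. For Gaussian semi-bandits with $N$ items, actions of at most $K$ items and $d$ features, the known regret bound attributes only $\tilde O(K\sqrt{Td})$ to not knowing $\gamma$. We show that the actual gap between the two algorithms can be nearly linear in the horizon $T$, with either sign. For any fixed variances and all large $T$, we construct an instance with $d=2$, $N=T$ and polylogarithmic $K$ on which the Bayes regret of MTSS exceeds that of oracle-TS by $T^{1-o(1)}$. On a second instance, revealing $\gamma$ increases the regret by $T^{1-o(1)}$. For $K$ up to a small power of $T$, the two regrets can differ by a factor of $\sqrt K/\log^7T$. The instances depend on $T$ and use purpose-built action sets. Both algorithms use the correct prior, and the unknown part of $\gamma$ is one scalar that affects one action.

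## 1 Introduction

Large bandit problems are often tractable because their items share structure. Wan, Ge and Song (2022) express this structure through a hierarchical prior: the mean of an item is a function of its features and of an unknown vector $\gamma$, plus an item-specific effect. Their algorithm, MTSS, is Thompson sampling (TS) under this prior. For semi-bandits they give a Bayes regret bound with two terms. One is assigned to learning $\gamma$ and grows only logarithmically with the number of items. The other is assigned to oracle-TS, which knows $\gamma$.

They draw two conclusions from this split. With many items, MTSS performs almost as well as oracle-TS, and oracle-TS is a "skyline" for MTSS. However, the split concerns an upper bound, and neither conclusion follows from it. The natural strengthening would be an *oracle inequality*, with the actual regret of oracle-TS in place of the second term. In this paper, we ask *how far apart the two actual regrets can be*.

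**Contribution.** Our results concern the Gaussian semi-bandit model of Wan et al., with fixed variances, large $T$, and action sets of our choosing.

First, we show that the oracle inequality is false. For $\sqrt T\le N\le T$ and polylogarithmic $K$, MTSS can lose $N^{1-o(1)}$ more than oracle-TS. At $N=T$ the gap equals the whole of the known bound, up to a factor $T^{o(1)}$, and the exponent is optimal.

Second, we show that oracle-TS can lose just as much more than MTSS. Correct information about one scalar can therefore increase the Bayes regret of TS by an almost linear amount.

Third, we rule out a multiplicative repair. For $K$ between $\log^{15}T$ and a small power of $T$, either regret can exceed the other by a factor of $\sqrt K/\log^7T$.

Finally, we identify the cause. When actions overlap, playing one group of actions can stop TS from playing a larger group. We chain these inversions, so that a single play determines the fate of almost linearly many later ones.

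## 2 Setup and Existing Results

There are $N$ items with known features $x_i\in\mathbb R^d$, and a known family $\mathcal A$ of subsets of $[N]$, each of size at most $K$. In round $t$ the agent plays $A_t\in\mathcal A$ and observes $Y_{i,t}$ for every $i\in A_t$. The model is
$$
\gamma\sim\mathcal N(\mu_\gamma,\Sigma_\gamma),\qquad \theta_i\mid\gamma\sim\mathcal N(x_i^\top\gamma,\sigma_1^2),\qquad Y_{i,t}\mid\theta\sim\mathcal N(\theta_i,\sigma_2^2), \tag{1}
$$
with independent draws at each level. Write $\theta(a)=\sum_{i\in a}\theta_i$ and $A^*=\arg\max_{a\in\mathcal A}\theta(a)$. With the features held fixed, the Bayes regret is
$$
BR=\mathbb E\sum_{t=1}^T\big[\theta(A^*)-\theta(A_t)\big].
$$

In every round, MTSS draws $\tilde\gamma$ from its posterior, draws $\tilde\theta$ from the posterior given $\tilde\gamma$, and plays $\arg\max_a\tilde\theta(a)$. Oracle-TS does the same with $\tilde\gamma=\gamma$. We denote their Bayes regrets by $BR^{\rm M}$ and $BR^{\rm O}$.

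**Existing results.** Assume that $\|x_i\|_2\le1$ and that $\Sigma_\gamma,\sigma_1,\sigma_2$ are bounded. Theorem 2 of Wan et al. (2022) states that
$$
BR^{\rm M}\le \underbrace{\tilde O\big(K\sqrt{Td}\big)}_{\text{assigned to learning }\gamma}+\underbrace{\tilde O\big(\sqrt{NTK}\big)}_{\text{assigned to oracle-TS}} . \tag{2}
$$
They infer that the two algorithms are close when $Kd=o(N)$. Our instances satisfy all of these conditions. They are consistent with (2), which we do not use, but they contradict the inference.

## 3 Construction

### 3.1 Actions as inverters

TS plays an action with the posterior probability that the action is optimal. Suppose that this probability is a small number $p$, and that a fraction $f$ of the action's items is then observed. The mean of the updated probability is still $p$, but its typical value is only $p^{1+\Omega(f)}$. If $p$ is close to a negative power of $T$, even a fraction $f$ slightly above $1/\log T$ causes a large drop. One action can therefore suppress almost $\log T$ others by sharing items with them.

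We arrange the actions in a tree, in which each layer is explored on a slower time scale than the one above. If a layer is played, the next layer is suppressed. The layer after that is then left unobserved, and TS plays it. The pattern alternates all the way down, and its phase is set by whether the root is played. MTSS plays the root, because $\gamma$ might be large. Oracle-TS almost never does.

From one layer to the next, the number of actions grows by a factor $B$ and the time scale by a factor $R$. We arrange that $R=B^{1+o(1)}$, so the last layer can have almost $T$ actions. Each node of the tree is a cluster of actions, which keeps errors from accumulating.

### 3.2 The action set

Let $\varrho=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. We assume that $T$ is large and that
$$
\sqrt T\le N\le T,\qquad \log^{15}T\le K\le T^{\varrho/200}. \tag{3}
$$
We rescale the rewards so that $\sigma_1=1$, and set
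$$
\ell=\log T,\quad w=\log\ell,\quad B=\lfloor \ell/w^3\rfloor,\quad R=\ell w^3,\quad D=\lceil\ell^3\rceil,\quad m=\lfloor K/(2D^2)\rfloor .
$$
The depth $L$ is the largest integer of a prescribed parity such that $R^LK\le NT^{-1/w}$. It is odd in the *odd instance* and even in the *even instance*.

The family $\mathcal A$ consists of the empty action and a tree of clusters.

- Layer $0$ is one cluster with one action, the *root*. This cluster has one child.
- Layer $j\in\{1,\dots,L\}$ has $B^{j-1}$ clusters of $D$ actions. Each has $B$ children if $j<L$, and one child if $j=L$.
- Layer $L+1$ has $B^{L-1}$ clusters of $Dm$ actions, called *leaves*. The number of leaves is $n=B^{L-1}Dm$.

Suppose that the cluster of $a$ is the parent of the cluster of $b$. Then $a$ and $b$ share a set of items that lie in no other action. This set has $Dm$ items if $a$ is the root, one item if $b$ is a leaf, and $m$ items otherwise. We call these *lower* items of $a$ and *upper* items of $b$. Each action also has *private* items, as many as its upper and lower items together.

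**Table 1:** Composition of one action.

| Layer | Upper items | Lower items | Size |
|---|---|---|---|
| $0$ | $0$ | $D^2m$ | $2D^2m$ |
| $1,\dots,L-1$ | $Dm$ | $BDm$ | $2(B+1)Dm$ |
| $L$ | $Dm$ | $Dm$ | $4Dm$ |
| $L+1$ | $D$ | $0$ | $2D$ |

Every action has at most $K$ items, and actions in the same layer are disjoint. The sizes of all actions sum to at most $12Dn\le 6B^{L-1}K\le NT^{-1/w}$. We add unused items to reach exactly $N$.

### 3.3 The prior

Each layer has a deadline $t_j$ and a rate $p_j$:
$$
t_j=\frac{T}{\sqrt K\,R^{L-j}}\ \ (0\le j\le L),\qquad t_{L+1}=T,\qquad p_0=\frac{\ell^2}{t_0},\qquad p_j=\frac{w}{t_j}\ \ (j\ge1).
$$
Let $\bar\Phi$ be the standard normal upper tail, and let $z_j=\bar\Phi^{-1}(p_j)$. For an action $a$ in layer $j$, write $p_a=p_j$ and $z_a=z_j$. Let $h=D^2m$. Put $s_a^2=h^2+2h$ if $a$ is the root, and $s_a^2=|a|$ otherwise.

A private item $i$ of $a$ has offset $o_i=2z_as_a/|a|$, and all other items have offset $0$. By (6) below, $o_i\le3\sqrt\ell$. We take $d=2$ and
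$$
\mu_\gamma=(6\sqrt\ell,\,0),\qquad \Sigma_\gamma=\mathrm{diag}(0,4),\qquad x_i=\Big(-\frac{o_i}{6\sqrt\ell},\ \tfrac12\mathbb 1\{i\text{ is a private item of the root}\}\Big).
$$
Then $\|x_i\|_2\le1$. The first coordinate of $\gamma$ is known. The second adds $\zeta=\gamma_2/2\sim\mathcal N(0,1)$ to the $h$ private items of the root and affects nothing else. Every nonempty action satisfies
$$
\theta(a)\sim\mathcal N(-z_as_a,\,s_a^2),\qquad \mathbb P(\theta(a)>0)=p_a .
$$

## 4 Theory

We state the result in the original units. There, $\mu_\gamma=(6\sigma_1\sqrt{\log T},0)$ and $\Sigma_\gamma=\mathrm{diag}(0,4\sigma_1^2)$. Let
$$
\varepsilon_T=c_0\,\frac{\log\log\log T}{\log\log T},
$$
where $c_0$ is a sufficiently large absolute constant.

**Theorem 1 (Two-sided gap).** *Fix $\sigma_1,\sigma_2>0$. Let $T\ge T_0(\varrho)$, and let $N$ and $K$ satisfy (3). The instances of Section 3 have the following properties.*

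*(a) On the odd instance,*
$$
BR^{\rm M}\ge\sigma_1N^{1-\varepsilon_T}\qquad\text{and}\qquad BR^{\rm O}\le\frac{\log^7T}{\sqrt K}\,BR^{\rm M}.
$$

*(b) On the even instance,*
$$
BR^{\rm O}\ge\sigma_1N^{1-\varepsilon_T}\qquad\text{and}\qquad BR^{\rm M}\le\frac{\log^7T}{\sqrt K}\,BR^{\rm O}.
$$

*(c) On both instances, some policy that does not know $\gamma$ has Bayes regret at most $\dfrac{\log^7T}{\sqrt K}\max\{BR^{\rm M},BR^{\rm O}\}$.*

Take $N=T$ and $K=\lceil\log^{15}T\rceil$. The first term of (2) is then $\tilde O(\sqrt T)$, while the actual gap is $T^{1-o(1)}$. The exponent cannot be larger. Indeed, for any action set and features of norm at most one, every policy has regret at most $2TK\,\mathbb E\max_i|\theta_i|=\tilde O(T)$ under this prior.

With $K=\lfloor T^{\varrho/200}\rfloor$, the ratio of the two regrets is polynomial in $T$. Part (c) shows that ignorance of $\gamma$ does not force the loss in (a). The loss comes from how TS explores.

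**Corollary 2 (No oracle inequality).** *Fix $\sigma_1,\sigma_2>0$ and constants $q,\alpha,\beta\ge0$ with $\alpha+\beta<1$. For all large $T$, there is an instance with $N=T$, $d=2$ and polylogarithmic $K$ on which*
$$
BR^{\rm M}>(\log T)^q\,BR^{\rm O}+(Kd\log T)^q\,N^\alpha T^\beta .
$$
*There is also one on which this holds with $BR^{\rm M}$ and $BR^{\rm O}$ exchanged.*

**Remark 1.** Neither the singular covariance nor the empty action is essential. For a fixed instance and horizon, the regrets are continuous in $\Sigma_\gamma$, and our inequalities have slack. The zero variance can therefore be replaced by a small positive one. Adding one common item with zero features to every action removes the empty action and changes neither regret.

## 5 Related Work

**Meta bandits.** Two-term bounds like (2) also appear in Basu et al. (2021), Hong et al. (2022) and Aouali et al. (2023). Those papers compare with an oracle through upper bounds, and the last two note the absence of a matching lower bound. Bastani et al. (2022), Kveton et al. (2021) and Simchowitz et al. (2021) bound the actual difference from prior-aware TS when the prior is learned over many tasks. Guha (2026) separates the value of knowing the prior from the loss of a particular algorithm, also over many episodes. We study a single task, and we know of no earlier lower bound on its gap in either direction.

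**Sensitivity of TS.** Liu and Li (2016) study TS under an incorrect prior. Simchowitz et al. (2021) show that a prior error of $\epsilon$ in total variation can cost order $T^2\epsilon$, using a non-Gaussian prior with a revealing arm. Zhang and Combes (2021, 2024) show that combinatorial TS can have frequentist regret exponential in the action size, and that a mismatched sampler can do far better. In Theorem 1, both algorithms are correctly specified and are evaluated under their own prior.

On the positive side, Sellke and Valiant (2026) prove that for independent arms, TS plays a suboptimal arm at most twice as often as any other policy, in expectation. Hence, for single-item actions, oracle-TS makes at most twice as many mistakes as MTSS. Part (b) shows that no such comparison holds for regret with overlapping actions.

**Borrowed ideas.** Our last two layers use the known tendency of TS to neglect informative actions (Russo and Van Roy, 2018). Replacing a unit by a cluster to restore a noisy signal goes back to von Neumann (1956). Lemma 6 follows the confidence-bound argument of Russo and Van Roy (2014). To our knowledge, the amplification through a tree of inverters is new.

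## 6 Discussion

For general action sets, the bound (2) cannot be turned into a comparison with the actual regret of oracle-TS, even with polylogarithmic multiplicative slack. Such a comparison needs further assumptions, for example on how actions overlap.

Our result is asymptotic, and the threshold $T_0$ in the proof is far too large for simulation. It does not conflict with the experiments of Wan et al. (2022), which use much simpler action sets. Several questions remain open. We do not know how large the gap can be for constant $K$, or when the agent may choose any $K$ items. We also do not know whether $\sqrt K$ is the largest possible ratio.

## Appendix A: Preliminaries and Definitions

Throughout, $\sigma_1=1$ and $T$ is sufficiently large in terms of $\varrho$. Constants in $O(\cdot)$ may depend on $\varrho$. "Action" means nonempty action, and "played by $t$" means played in a round numbered at most $t$. Put
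$$
\phi=\frac1{\ell w},\qquad \eta=K^{-1/2}T^{-1/w}.
$$
Note that $T^{1/w}$ exceeds every fixed power of $\ell$.

### A.1 Parameter estimates

By (3), $m\ge K/(4D^2)\ge\ell^8$. Also $L\to\infty$, and $L\le\ell/w$ because $R\ge e^w$. The maximality of $L$ gives $R^{L+2}K>NT^{-1/w}$, so
$$
n\ge\frac{B^{L-1}K}{4D}\ge\frac{NT^{-1/w}}{4DBR^2}\Big(\frac BR\Big)^L .
$$
Since $(R/B)^L\le(2w^6)^{\ell/w}$ and $\log N\ge\ell/2$, we obtain
$$
4N^{1-\varepsilon_T}\le n\le NT^{-1/w}. \tag{4}
$$

Since $N\le T$, we have $t_0\ge1/\eta$. Hence every $p_j$ lies in $[1/T,\,T^{-1/w}]$. The rates of the non-leaves sum to $t_0^{-1}\big(\ell^2+Dw\sum_{j=1}^LB^{j-1}R^{-j}\big)$. Therefore
$$
\sum_{a\text{ not a leaf}}p_a\le\ell^4\eta,\qquad \sum_{a\text{ a leaf}}p_a\le wT^{-1/w},\qquad t_jp_{j+1}\le\frac wR=\frac\phi w\quad(0\le j\le L). \tag{5}
$$

For large $z$ we have $e^{-z^2}\le e^{-z^2/2}/(3z)\le\bar\Phi(z)\le e^{-z^2/2}$. This gives
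$$
\ell/w\le\log(1/p_a)\le z_a^2\le2\ell,\qquad e^{-z_a^2/2}\le\ell p_a . \tag{6}
$$
We also use that $\bar\Phi(z+c/z)/\bar\Phi(z)\to e^{-c}$ as $z\to\infty$, for each fixed $c$.

### A.2 Posterior quantities

Let $\mathcal F_t$ be generated by the actions and observations before round $t$. For oracle-TS, it also contains $\gamma$. Write $\mathbb P_t$, $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on $\mathcal F_t$. Both algorithms have the following properties.

**(P1)** Given $\mathcal F_t$, the action $A_t$ is independent of $\theta$ and has the law of $A^*$. Since the empty action is available, $\mathbb P_t(A_t=a)\le\mathbb P_t(\theta(a)>0)$.

**(P2)** Given $\mathcal F_t$, the vector $\theta$ is Gaussian. Its coordinates are independent, except that the private items of the root may be correlated with each other. This holds because the prior has this form and the likelihood factorizes over items.

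Let $Z_a=\theta(a)/s_a+z_a$. This variable is standard normal under the prior, and $\theta(a)>0$ exactly when $Z_a>z_a$. Put
$$
\hat Z_{a,t}=\mathbb E_tZ_a,\qquad f_{a,t}=1-\mathrm{Var}_tZ_a .
$$
Suppose that $a$ is not the root and that $k$ of its items have been observed before round $t$. An observed item has lost between $\varrho$ and all of its unit variance, so
$$
\varrho k/|a|\le f_{a,t}\le k/|a| . \tag{7}
$$

For real $\kappa$, define the mean-one martingale
$$
M_{a,t}(\kappa)=\mathbb E_te^{\kappa Z_a-\kappa^2/2}=\exp\big(\kappa\hat Z_{a,t}-\kappa^2f_{a,t}/2\big),
$$
and let $M_a^*(\kappa)=\max_{t\le T}M_{a,t}(\kappa)$. Ville's inequality states that a nonnegative martingale of mean $\mu$ ever reaches $x$ with probability at most $\mu/x$.

### A.3 Counting bound

Let $F_1,\dots,F_k$ be events such that $\mathbb P(\bigcap_{i\in I}F_i)\le y^{|I|}$ for every $I$. If $r\ge e^2ky$, then
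$$
\mathbb P(\text{at least }r\text{ of the events occur})\le\binom k{\lceil r\rceil}y^{\lceil r\rceil}\le\Big(\frac{eky}{\lceil r\rceil}\Big)^{\lceil r\rceil}\le e^{-r}. \tag{8}
$$

### A.4 States of a cluster

A cluster $\mathcal C$ in layer $j$ is **on** if at least $|\mathcal C|/2$ of its actions are played by $t_j$. For $j\le L$, it is **off** if at most $\phi|\mathcal C|$ of its actions are played by $t_{j+1}$. Thus the root is on if it is played by $t_0$, and off if it is not played by $t_1$.

## Appendix B: Main Proof

**Roadmap.** *Lemmas 1–3 control the probability that an action is played. Lemma 4 shows that the two algorithms put the root in opposite states. Lemma 5 shows that each layer inverts the state of the one above. The leaves are then played under one algorithm and suppressed under the other. Lemma 6 converts play counts into a regret bound.*

Except for Lemma 4, every lemma holds for both algorithms. The proofs are in Appendix C.

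**Lemma 1 (Joint tails).** *Let $I$ be a set of actions in one layer $j\ge1$. For $0<t\le T$, $x\ge1$ and real $\kappa$,*
$$
\mathbb P(\text{every }a\in I\text{ is played by }t)\le(tp_j)^{|I|},\qquad \mathbb P\big(M_a^*(\kappa)\ge x\text{ for every }a\in I\big)\le x^{-|I|}.
$$

**Lemma 2 (Suppression).** *Let $a$ be an action other than the root. In every round,*
$$
\mathbb P_t(A_t=a)\le\ell p_a\,M_{a,t}(z_a/2)^2\,e^{-z_a^2f_{a,t}/4}. \tag{9}
$$
*Moreover,*
$$
\mathbb P\big(A_t=a\text{ and }f_{a,t}\ge\varrho/4\text{ for some }t\le T\big)\le2\ell\,Tp_a\,K^{-2}. \tag{10}
$$

For a lower bound on the probability of a play, we must control competition between actions. Let $\Lambda_a=0$ for leaves, and $\Lambda_a=4\sqrt{D\ell}$ for other actions. Define
$$
J_{a,t}=\mathbb P_t\big(\theta(a)>\Lambda_a\text{ and }\theta(b)>\Lambda_a\text{ for some }b\ne a\big).
$$
Call $a$ **crowded** if $\max_{t\le T}J_{a,t}\ge e^{-10}p_a$.

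**Lemma 3 (Activation).** *A leaf is crowded with probability at most $\ell^3T^{-1/w}$. Any other action is crowded with probability at most $\ell^7\eta$. If $a$ is not crowded, $f_{a,t}\le\phi$ and $\hat Z_{a,t}\ge-6/z_a$, then $\mathbb P_t(A_t=a)\ge e^{-10}p_a$.*

**Lemma 4 (Root).** *With probability at least $1-\ell^8\eta$, the root is on under MTSS. With probability at least $1-\ell^8\eta$, it is off under oracle-TS.*

**Lemma 5 (Inversion).** *Let $\mathcal C$ be a cluster in layer $j\ge1$, with parent $\mathcal P$.*

*(i) If $j\le L$, then $\mathbb P(\mathcal P\text{ is on and }\mathcal C\text{ is not off})\le\ell^8\eta$.*

*(ii) $\mathbb P(\mathcal P\text{ is off and }\mathcal C\text{ is not on})$ is at most $\ell^8\eta$ if $j\le L$, and is $o(1)$ if $j=L+1$.*

**Lemma 6 (Regret from play counts).** *Let $\nu_a$ be the number of plays of $a$ in $T$ rounds. Then*
$$
BR\le1+3\sqrt\ell\,\sum_a\Big[s_a\,\mathbb P(\nu_a\ge1)+2\sigma_2\sqrt{|a|\,Tp_a\,\mathbb P(\nu_a\ge2)}\Big]. \tag{11}
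$$

### B.1 Proof of Theorem 1

**Step 1: the state of layer $L$.** Fix a cluster in layer $L$, and apply Lemmas 4 and 5 along its path from the root. Except with probability $(L+1)\ell^8\eta\le K^{-1/2}$, the states on this path alternate. Under MTSS, the cluster is then off if $L$ is odd and on if $L$ is even. Under oracle-TS, the states are reversed.

**Step 2: the regret is large when layer $L$ is off.** Consider the algorithm under which each cluster of layer $L$ is off with probability at least $1-K^{-1/2}$. By Lemma 5(ii), each leaf cluster is on with probability $1-o(1)$. Hence the number $X$ of distinct leaves played satisfies $\mathbb EX\ge(1/2-o(1))n$.

Let $G$ be the event that $\theta(a)\le-1$ for every leaf $a$. For a leaf, $s_a=\sqrt{2D}\ge z_a$, so
$$
\mathbb P(\theta(a)>-1)\le\bar\Phi(z_a-1/z_a)\le3p_a .
$$
By (5), $\mathbb P(G^c)=o(1)$. The regret in each round is nonnegative. On $G$, each play of a leaf costs at least $1$, because $\theta(A^*)\ge0$. Thus, by (4),
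$$
BR\ge\mathbb EX-n\,\mathbb P(G^c)\ge n/4\ge N^{1-\varepsilon_T}. \tag{12}
$$

**Step 3: the regret is small when layer $L$ is on.** Consider the other algorithm. We bound the sum in (11) in three parts. After a non-root action has been played once, (7) gives $f_{a,t}\ge\varrho$. So (10) yields
$$
\mathbb P(\nu_a\ge2)\le2\ell\,Tp_a\,K^{-2}. \tag{13}
$$

*Leaves.* Here $Tp_a=w$. If the parent cluster of a leaf is on, then after time $t_L$ at least $D/2$ of the leaf's $2D$ items have been observed, and $f_{a,t}\ge\varrho/4$. So the leaf can be played only if its parent is not on, or it is played by $t_L$, or the event in (10) occurs. By Step 1, Lemma 1 and (10),
$$
\mathbb P(\nu_a\ge1)\le K^{-1/2}+wK^{-1/2}+2\ell wK^{-2}\le2wK^{-1/2}.
$$
Together with (13), this shows that the leaves contribute $O(w\sqrt D\,n/\sqrt K)$ to the sum.

*Layers $1,\dots,L$.* Layer $L-i$ has $nB^{-i}/m$ actions. Each has $s_a=\sqrt{|a|}\le\sqrt K$ and $Tp_a=w\sqrt KR^i$. A probability is at most its square root, so (13) gives
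$$
\sqrt{Tp_a\,\mathbb P(\nu_a\ge2)}\le(2\ell)^{1/4}K^{-1/2}(Tp_a)^{3/4}=(2\ell w^3)^{1/4}K^{-1/8}R^{3i/4}\le R^{3i/4}.
$$
Since $R^{3/4}\le B/2$, these layers contribute $O(\sqrt K\,n/m)=O(D^2n/\sqrt K)$.

*Root.* Here $s_a\le K$ and $Tp_0=\ell^2\sqrt KR^L\le\ell^2N$, so the contribution is $O(\ell\sqrt{KN})$. This is $o(n/\sqrt K)$, because $n=N^{1-o(1)}$ and $K\le N^{1/100}$.

Substituting the three parts into (11), we obtain
$$
BR=O\big(\ell^{13/2}\,n/\sqrt K\big),\qquad\text{and hence}\qquad BR\le\frac{\ell^7}{\sqrt K}\cdot\frac n4 . \tag{14}
$$
Step 1, (12) and (14) prove parts (a) and (b).

**Step 4: part (c).** Play each of the $n/m$ actions of layer $L$ once, and then run MTSS. Since $\mathbb E\,\theta(a)^+\le s_ap_a$, the bounds in (5) give $\mathbb E\,\theta(A^*)\le\sum_as_ap_a\le\sqrt K$. Each initial round therefore has expected regret at most $\sqrt K+z_L\sqrt K$. The initial phase costs $O(\sqrt{K\ell}\,n/m)=O(\ell^{13/2}n/\sqrt K)$.

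Now restart the clock, and include the initial observations in $\mathcal F_1$. Properties (P1) and (P2) still hold, and so do Lemmas 2 and 6. Every leaf has $f_{a,t}\ge\varrho/4$ from the start, so (10) alone bounds $\mathbb P(\nu_a\ge1)$. The rest of Step 3 is unchanged, and this policy also satisfies (14). $\square$

### B.2 Proof of Corollary 2

Take $N=T$ and $K=\lceil\ell^{2q+15}\rceil$. On the odd instance, $\ell^qBR^{\rm O}\le\ell^{-1/2}BR^{\rm M}$. The additive term is $T^{\alpha+\beta+o(1)}$, whereas $BR^{\rm M}\ge T^{1-o(1)}$. The even instance is symmetric. $\square$

## Appendix C: Proofs of Lemmas

### C.1 Proof of Lemma 1

The actions in $I$ are disjoint and contain no private item of the root. By (P2), their values are independent given any $\mathcal F_t$. They are also independent under the prior.

Fix an ordering $a_1,\dots,a_k$ of $I$ and rounds $r_1<\dots<r_k$. For $0\le i\le k$, let
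$$
Q_i=\mathbb P\big(A_{r_u}=a_u\text{ for all }u\le i,\ \ \theta(a_u)>0\text{ for all }u>i\big).
$$
Condition on $\mathcal F_{r_i}$. By (P1), the event $\{A_{r_i}=a_i\}$ is independent of $\theta$, and it is at most as likely as $\{\theta(a_i)>0\}$. The latter event is independent of $\theta(a_{i+1}),\dots,\theta(a_k)$. Hence $Q_i\le Q_{i-1}$, and $Q_k\le Q_0=p_j^k$. There are at most $t^k$ ways to assign distinct rounds to the actions, which proves the first bound.

For any $I'\subseteq I$, conditional independence gives
$$
\prod_{a\in I'}M_{a,t}(\kappa)=\mathbb E_t\prod_{a\in I'}e^{\kappa Z_a-\kappa^2/2},
$$
so this product is a martingale of mean one. Now stop each $M_{a,t}(\kappa)$ when it first reaches $x$. The set of factors still running at time $t$ is $\mathcal F_t$-measurable, so the product of the stopped processes is also a martingale of mean one. On the event in question, its final value is at least $x^{|I|}$. Markov's inequality proves the second bound. $\square$

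### C.2 Proof of Lemma 2

Write $z=z_a$. By (P1) and a Chernoff bound,
$$
\mathbb P_t(A_t=a)\le e^{-z^2}\,\mathbb E_te^{zZ_a}=e^{-z^2/2}M_{a,t}(z)=e^{-z^2/2}M_{a,t}(z/2)^2e^{-z^2f_{a,t}/4}.
$$
Together with (6), this gives (9).

If $p_a>T^{-1/2}$, the right side of (10) exceeds $1$. Otherwise $z^2\ge\ell/2$, and $f_{a,t}\ge\varrho/4$ implies
$$
e^{-z^2f_{a,t}/4}\le T^{-\varrho/32}\le K^{-6}.
$$
By Ville's inequality, $\mathbb P(M_a^*(z/2)\ge K^2)\le K^{-2}$. In a round with $M_{a,t}(z/2)<K^2$ and $f_{a,t}\ge\varrho/4$, the bound (9) is at most $\ell p_aK^{-2}$. Summing over rounds bounds the probability in (10) by $K^{-2}+\ell Tp_aK^{-2}$. Since $Tp_a\ge1$, the claim follows. $\square$

### C.3 Proof of Lemma 3

For $a\ne b$, the prior correlation of $Z_a$ and $Z_b$ is $\rho=|a\cap b|/(s_as_b)$. By construction, $|a\cap b|\le|a|/D$ and $|a\cap b|\le|b|/D$, unless one of the two actions is the root. In that case $|a\cap b|\le Dm$ and $s_as_b\ge D^2m$. So $0\le\rho\le1/D$ for every pair.

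The variable $z_aZ_a+z_bZ_b$ has variance at most $(1+\rho)(z_a^2+z_b^2)$. By its Gaussian tail bound and (6),
$$
\mathbb P(\theta(a)>0,\ \theta(b)>0)\le\exp\Big(-\frac{z_a^2+z_b^2}{2(1+\rho)}\Big)\le e^{2\ell/D}\ell^2p_ap_b\le2\ell^2p_ap_b .
$$

If $a$ is a leaf, summing over $b$ and using (5) gives
$$
\mathbb EJ_{a,1}\le2\ell^2p_a\big(\ell^4\eta+wT^{-1/w}\big).
$$
Now let $a$ be any other action. A leaf has negative mean and variance $2D$, so it exceeds $4\sqrt{D\ell}$ with probability at most $T^{-4}$. There are at most $T$ leaves, so
$$
\mathbb EJ_{a,1}\le2\ell^6\eta\,p_a+T^{-3}.
$$
The process $J_{a,t}$ is a nonnegative martingale, and $p_a\ge1/T$. Ville's inequality now gives both bounds on the probability of being crowded.

For the last claim, write $z=z_a$. We have $\Lambda_a/s_a\le1/z$, because non-leaves have $s_a\ge2\sqrt{Dm}$ and $m\ge\ell^8$. Also $z^2\phi\le2/w$. Under the stated conditions,
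$$
\mathbb P_t(\theta(a)>\Lambda_a)\ge\bar\Phi\Big(\frac{z+7/z}{\sqrt{1-\phi}}\Big)\ge\bar\Phi(z+8/z)\ge e^{-9}p_a .
$$
If $a$ is the only action whose value exceeds $\Lambda_a$, then $A^*=a$. By (P1),
$$
\mathbb P_t(A_t=a)\ge e^{-9}p_a-J_{a,t}\ge e^{-10}p_a .\qquad\square
$$

### C.4 Proof of Lemma 4

Let $a$ be the root, and write $z=z_0$.

*MTSS.* Until the root is played, only its $h$ lower items can be observed. These are independent of its private items, so $f_{a,t}\le h/s_a^2\le1/h\le\ell^{-3}$.

Except with probability $\ell^7\eta+1/T$, the root is not crowded and $M_a^*(-\ell z)<T$. On this event, in each round up to and including the first play of the root,
$$
-z\hat Z_{a,t}<1+\ell z^2f_{a,t}/2\le2 .
$$
Lemma 3 then gives $\mathbb P_t(A_t=a)\ge e^{-10}p_0$. The probability that this inequality holds in every round up to $t_0$, while the root is never played, is at most
$$
(1-e^{-10}p_0)^{\lfloor t_0\rfloor}\le\exp(-e^{-10}\ell^2/2)\le1/T .
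$$
The total failure probability is at most $\ell^7\eta+2/T\le\ell^8\eta$.

*Oracle-TS.* The event $E=\{\zeta\ge z-1/z\}$ belongs to $\mathcal F_1$, and $\mathbb P(E)\le3p_0\le3\ell^2\eta$. Given $\zeta$, the value of the root has variance $2h$ and mean $-zs_a+h\zeta$. On $E^c$, this mean is at most $-h/z$. By (P1), in every round,
$$
\mathbb P(A_t=a,\ E^c)\le\mathbb P(\theta(a)>0,\ E^c)\le e^{-h/(4z^2)}\le T^{-2}.
$$
The root is therefore played by time $T$ with probability at most $3\ell^2\eta+1/T\le\ell^8\eta$. $\square$

### C.5 Proof of Lemma 5

Write $z=z_j$.

**(i)** Suppose that $\mathcal P$ is on. Then in every round $t>t_{j-1}$, each $a\in\mathcal C$ has had at least half of its upper items observed. By (7) and Table 1, $f_{a,t}\ge f$, where
$$
f=\frac{\varrho}{4(B+1)}\ \text{ if }j<L,\qquad f=\frac\varrho8\ \text{ if }j=L .
$$
We claim that
$$
t_{j+1}\,p_j\,e^{-z^2f/4}\le\ell^{-7}. \tag{15}
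$$
For $j<L$, we have $t_{j+1}p_j=wR$, and (6) gives $z^2f/4\ge\varrho w^2/32$. Since $\ell=e^w$, this suffices. For $j=L$, we have $t_{j+1}p_j=w\sqrt K$ and $z^2\ge\ell/2$. Then $e^{-z^2f/4}\le T^{-\varrho/64}\le K^{-3}$, which also suffices.

When $\mathcal P$ is on, the number of actions of $\mathcal C$ played by $t_{j+1}$ is at most the sum of the following three counts.

1. The number of actions of $\mathcal C$ played by $t_{j-1}$. By Lemma 1 and (5), the bound (8) applies with $k=D$ and $y=\phi/w$.
2. The number of actions of $\mathcal C$ with $M_a^*(z/2)\ge\ell^2$. By Lemma 1, (8) applies with $k=D$ and $y=\ell^{-2}$.
3. The number of rounds $t\le t_{j+1}$ in which some $a\in\mathcal C$ with $f_{a,t}\ge f$ and $M_{a,t}(z/2)<\ell^2$ is played. By (9) and (15), each round is of this kind with conditional probability at most $y=D\ell^{-2}/t_{j+1}$. So (8) applies with $k=\lfloor t_{j+1}\rfloor$.

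In each case $\phi D/3\ge e^2ky$. Hence all three counts are below $\phi D/3$, except with probability $3e^{-\phi D/3}$. Since $\phi D\ge\ell^2/w$, this probability is at most $\ell^8\eta$.

**(ii)** For $a\in\mathcal C$, call the actions that contain lower items of $a$ its *lower neighbors*. If $j\le L$, there are at least $D$ of them. They lie in layer $j+1$ and hold equal shares of the lower items of $a$. We exclude three events.

1. Some $a\in\mathcal C$ has more than a fraction $\phi$ of its lower neighbors played by $t_j$. By Lemma 1, (5) and (8), this has probability at most $De^{-\phi D}$. It cannot occur if $j=L+1$.
2. At least $|\mathcal C|/8$ actions of $\mathcal C$ have $M_a^*(-z)\ge e^5$. By Lemma 1 and (8), this has probability at most $e^{-|\mathcal C|/8}$.
3. At least $|\mathcal C|/8$ actions of $\mathcal C$ are crowded. By Lemma 3 and Markov's inequality, this has probability at most $8\ell^7\eta$ if $j\le L$, and at most $8\ell^3T^{-1/w}$ if $j=L+1$.

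Let $F$ be the event that none of these occurs, $\mathcal P$ is off, and $\mathcal C$ is not on. Fix a round $t\le t_j$. On $F$, at least $|\mathcal C|/4$ actions of $\mathcal C$ have not yet been played, are not crowded, and satisfy $M_a^*(-z)<e^5$.

Let $a$ be such an action. None of its private items has been observed. At most a fraction $\phi$ of its upper items, and of its lower items, has been observed. Thus $f_{a,t}\le\phi$, and
$$
-z\hat Z_{a,t}<5+z^2\phi/2\le6 .
$$
Lemma 3 gives $\mathbb P_t(A_t=a)\ge e^{-10}p_j$.

Let $\xi_t$ indicate that $A_t$ is an action of $\mathcal C$ not played before, and put $\pi_t=\mathbb E_t\xi_t$. We have shown that on $F$, $\pi_t\ge e^{-10}p_j|\mathcal C|/4$ for all $t\le t_j$. Since $\mathbb E_te^{-\xi_t}\le e^{-\pi_t/2}$,
$$
\mathbb E\exp\Big(\sum_{t\le t_j}\big(\pi_t/2-\xi_t\big)\Big)\le1 .
$$
On $F$ we also have $\sum_{t\le t_j}\xi_t<|\mathcal C|/2$. Using $t_jp_j=w$, the exponent is at least
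$$
\frac{e^{-10}w|\mathcal C|}{16}-\frac{|\mathcal C|}2\ge|\mathcal C| .
$$
Hence $\mathbb P(F)\le e^{-|\mathcal C|}$. Since $|\mathcal C|\ge D\ge\ell^3$, adding the four probabilities proves (ii). $\square$

### C.6 Proof of Lemma 6

Let $\bar\theta_t(a)=\mathbb E_t\theta(a)$ and $v_t(a)=\sqrt{\mathrm{Var}_t\theta(a)}\le s_a$. Both are zero for the empty action. By (P1),
$$
\mathbb E\,\theta(A_t)=\mathbb E\,\bar\theta_t(A^*),\qquad \mathbb E\,v_t(A^*)=\mathbb E\,v_t(A_t).
$$
The expected regret in round $t$ is therefore
$$
\mathbb E\big[\theta(A^*)-\bar\theta_t(A^*)\big]\le3\sqrt\ell\;\mathbb E\,v_t(A_t)+\sum_a\mathbb E\big(\theta(a)-\bar\theta_t(a)-3\sqrt\ell\,v_t(a)\big)^+ .
$$
By the Gaussian tail bound, each term of the last sum is at most $s_aT^{-9/2}$. There are at most $T$ actions and $s_a\le K$, so the sum is at most $1/T$.

After $k\ge1$ plays of $a$, each of its items has been observed at least $k$ times. The posterior covariance of these items is then at most $(\sigma_2^2/k)I$, so $v_t(a)\le\sigma_2\sqrt{|a|/k}$. Consequently,
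$$
\sum_{t\le T}v_t(A_t)\le\sum_a\Big[s_a\mathbb 1\{\nu_a\ge1\}+2\sigma_2\sqrt{|a|\,\nu_a}\;\mathbb 1\{\nu_a\ge2\}\Big].
$$
Take expectations and apply the Cauchy–Schwarz inequality. By (P1), $\mathbb E\nu_a\le Tp_a$, and (11) follows. $\square$
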